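\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\one}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\w}{\widehat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{On the minimax estimation of the volatility\\ of a self-exciting jump-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a scalar diffusion with Hawkes jumps, observed $n$ times with a small step $\Delta$ over a long horizon. Amorino, Dion-Blanc, Gloter and Lemler obtained an oracle inequality for the volatility $\sigma^2$ with remainder $\Delta^{4\beta-1}$, where $\beta<1/2$. First, we build an adaptive estimator which measures the contribution of the small jumps and subtracts it. With no further regularity, the remainder becomes $\Delta^{4\beta}$, and the dimension of the models is no longer limited by the horizon. Then, we find the minimax rate. If $\sigma^2$ has H\"older regularity $s\ge2$, if the drift and the jump coefficient have regularity $r\ge s/2$, and if $\Delta=n^{-\gamma}$ with $1/\min(s,r+1)<\gamma<1$, the minimax quadratic risk has exact order
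\[
n^{-\frac{2s}{2s+1}}+(\Delta/n)^{\frac{4r}{6r+1}}+\Delta/\sqrt n .
\]
Our estimator attains it adaptively. The last two terms are caused by the jumps. Finally, we estimate the jump coefficient without observing the jump times, a question left open by these authors.

\medskip\noindent
Jump diffusion, Hawkes process, Volatility estimation, Minimax rate, Adaptation\\
AMS: 62G05, 62M05, 60G55
\end{abstract}

\section{Introduction}

The object of this paper is the jump-diffusion of Dion, Lemler and L\"ocherbach \cite{DLL}, which solves
\begin{equation}\label{model}
dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t^-})\sum_{j=1}^M dN^{(j)}_t .
\end{equation}
Here $N$ is a Hawkes process with $M$ components and intensity $\lambda$, and $W$ is an independent Brownian motion. Only $X$ is observed, on a grid of $n$ steps of order $\Delta$, with $\Delta\to0$ and $n\Delta\to\infty$. We ask how accurately $\sigma^2$ can be recovered when $b$, $a$ and the parameters of $N$ are unknown.

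\subsection{Motivation and state of the art}

Model \eqref{model} describes a continuous signal hit by clustered shocks, such as a membrane potential or an asset price. Its drift is estimated in \cite{DL}. The closest work to ours is that of Amorino, Dion-Blanc, Gloter and Lemler \cite{ADGL}. They regress the squared increments, truncated at $\Delta^\beta$ with $\beta\in(\frac14,\frac12)$, on spaces $\mathcal S_m$ of dimension $D_m$. Their Theorem 3.5 (arXiv numbering) bounds the empirical risk, up to constants and smaller terms, by
\begin{equation}\label{old}
\inf_{m:\ D_m\lesssim n\Delta/\log^2n}\Big\{\inf_{g\in\mathcal S_m}\|g-\sigma^2\|^2+\frac{D_m}n\Big\}+\Delta^{4\beta-1}.
\end{equation}
For a volatility of regularity $s$, the benchmark is the rate $n^{-2s/(2s+1)}$ of continuous diffusions \cite{Hoffmann,CGCR}. If $\Delta=n^{-\gamma}$, reaching it with \eqref{old} requires $\gamma>2s/(2s+1)$ for the remainder and the opposite inequality for the dimension. This conflict is pointed out in \cite{ADGL}.

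For L\'evy jumps, Schmisser \cite{Schmisser} has a remainder of order at least $\Delta\log^4n$, with a jump coefficient bounded away from zero. Threshold kernel estimators are studied in \cite{MR}. In parametric L\'evy-driven models, Amorino and Gloter \cite{AG} allow any polynomial step. The more recent paper \cite{ADGL2} on model \eqref{model} deals with the invariant density. We know of no improvement of \eqref{old} for this model, and of no lower bound which measures the cost of its jumps.

Several of our tools come from earlier work. Infinitesimal moments of higher order are used to separate jumps from volatility in \cite{BN,Johannes}. Combining several lags to reduce the discretization bias goes back to Stanton \cite{Stanton}; see also \cite{KM} for corrections of arbitrary order. The model selection step follows \cite{CGCR}. Jacod and Rei\ss{} \cite{JR} obtain lower bounds for the integrated volatility by hiding small jumps in the Brownian part, and matching moments is a standard device for finite mixtures \cite{HK}.

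\subsection{Main contribution}

The coefficient $a$ may vanish, so some jumps are smaller than $\sqrt\Delta$ and escape any threshold. We estimate their contribution to the squared increments from the third and fourth moments, with a contrast which does not degenerate at the zeros of $a$. For polynomial steps, this gives the following results.

First, under the assumptions made on the model in \cite{ADGL}, the remainder in \eqref{old} is multiplied by $\Delta$ and the constraint on $D_m$ disappears (Theorem \ref{thm:main}). The benchmark rate is then reached for $\gamma>s/(2s+1)$. For $s>2$, this threshold cannot be lowered if $a$ and $b$ are only known to be Lipschitz.

Secondly, the same estimator adapts to the regularity $r$ of $a$ and $b$. For $r\ge s/2$ and $\gamma>1/\min(s,r+1)$ it attains the rate
\begin{equation}\label{rate}
\psi_n(s,r):=n^{-\frac{2s}{2s+1}}+\Big(\frac\Delta n\Big)^{\frac{4r}{6r+1}}+\frac{\Delta}{\sqrt n},
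\end{equation}
and we prove a matching lower bound (Theorem \ref{thm:lower} and Corollary \ref{cor}). The three terms come from models which first differ at the second, third and fourth infinitesimal moment, respectively.

Finally, the estimator of $a^2$ in \cite{ADGL} needs the jump times. We estimate $a$, with its sign, from the sample alone, and at the minimax rate in a range of steps (Theorem \ref{thm:a}).

\subsection{Plan of the paper}

Section \ref{sec:frame} sets out the framework. The estimator of $\sigma^2$ is built in Section \ref{sec:vol}, and its optimality is the subject of Section \ref{sec:low}. Section \ref{sec:a} treats the jump coefficient, and Section \ref{sec:disc} lists what remains open. The main results are proved in Section \ref{sec:proofs} and the technical lemmas in the Appendix.

\section{Framework and Assumptions}\label{sec:frame}

We estimate on a compact interval, taken to be $A=[0,1]$. The norms $\|\cdot\|$ and $\|\cdot\|_\infty$ are those of $L^2(A)$ and $L^\infty(A)$. We fix $L\ge1$, $\eta\in(0,\frac12)$ and an integer $S\ge2$, which bounds the regularities. The positive constants $c,C$ may change from line to line. They depend only on $L,\eta,S,M$ and on the tuning constants. All results hold for $n$ larger than such a constant.

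\subsection{The Hawkes process}

Let $(\mathcal F_t)$ be generated by $(X_0,\lambda_0)$, $W$ and $N$, where $W$ is independent of $(X_0,\lambda_0,N)$. The components of $N$ have no common jumps, and $N^{(j)}$ has $(\mathcal F_t)$-intensity $\lambda^{(j)}_{t^-}$, with
\[
d\lambda^{(j)}_t=-\alpha(\lambda^{(j)}_t-\zeta_j)\,dt+\sum_{k=1}^Mc_{jk}\,dN^{(k)}_t,\qquad\lambda_0^{(j)}\ge\zeta_j .
\]
The total intensity is $\Lambda_t=\sum_j\lambda^{(j)}_t$. It does not increase between jumps.

\begin{ass}[Assumptions on the kernels]\label{A:ker}
We have $0<\alpha\le L$, $0\le c_{jk}\le L$, $\zeta_j\ge0$ and $1/L\le\sum_j\zeta_j\le L$.
\end{ass}

\subsection{Model Assumptions}

Write $q=k+q'$, with $k$ an integer and $0<q'\le1$. The $C^q$ norm is the sum of the suprema of the derivatives of order at most $k$ and of the $q'$-H\"older constant of the $k$-th derivative. Let $\mathcal H^q$ be the set of functions $g$ with $\|g\|_{C^q([x-1,x+1])}\le L(1+|x|)^L$ for all $x\in\R$. Throughout,
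\[
2\le s\le S,\qquad1\le r\le S,\qquad\bar s:=\min(s,r+1).
\]

\begin{ass}[Assumptions on the coefficients]\label{A:coef}
The functions $b,\sigma,a$ are $L$-Lipschitz, $|a|\le L$, $0<\sigma\le L$, and $\sigma\ge1/L$ on $A$. Moreover $\sigma^2\in\mathcal H^s$ and $a,b\in\mathcal H^r$.
\end{ass}

We observe $X_i:=X_{t_i}$ at deterministic times $0=t_0<\dots<t_n$, and we always suppose that
\begin{equation}\label{step}
\Delta/L\le t_{i+1}-t_i\le\Delta,\qquad n^{-1+\eta}\le\Delta\le n^{-\eta}.
\end{equation}
We also write $\Lambda_i=\Lambda_{t_i}$ and $\E_i=\E[\,\cdot\mid\mathcal F_{t_i}]$.

\subsection{Ergodicity and moments}

The pair $(X,\lambda)$ is Markov, with semigroup $(P_t)$ and generator
\[
\cA\phi(x,l)=b\,\partial_x\phi+\frac{\sigma^2}2\partial_x^2\phi-\alpha\sum_j(l_j-\zeta_j)\partial_{l_j}\phi+\sum_jl_j\big[\phi(x+a(x),l+c_{\cdot j})-\phi(x,l)\big].
\]
For an integer $k$ and $V_k=(1+x^2+|l|^2)^k$, we have $\cA V_k\le C_kV_k$. Localization and Gronwall's lemma give
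\begin{equation}\label{mom}
P_tV_k\le C_kV_k,\qquad t\le1 .
\end{equation}

\begin{ass}[Stationarity and mixing]\label{A:mix}
The process $(X,\lambda)$ is stationary with marginal law $\pi$, and $\int\|P_t(y,\cdot)-\pi\|_{TV}\,\pi(dy)\le Le^{-t/L}$. Moreover $\E e^{\Lambda_0/L}\le L$, and $X_0$ has a density $\pi^X$ with $\pi^X\ge1/L$ on $A$.
\end{ass}

We denote by $\Sigma(s,r)$ the set of models which satisfy Assumptions \ref{A:ker}--\ref{A:mix}. The properties in Assumption \ref{A:mix} are those established in \cite{DLL} and \cite[Section 2.3]{ADGL}. Thus every model of \cite{ADGL} belongs to $\Sigma(2,1)$ for $L$ large enough.

Let $f(x)=\E[\Lambda_0\mid X_0=x]$. The next lemma, proved in the Appendix, gives all the regularity of $f$ that we need.

\begin{lemma}\label{lem:f}
On $A$, the functions $\pi^X$ and $f$ have versions which are $C$-Lipschitz and take values in $[1/L,C]$.
\end{lemma}

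\section{Estimation procedure of the volatility function}\label{sec:vol}

We first build approximations of three infinitesimal moments. Two of them give the contribution of the jumps, which is then subtracted from the remaining one.

\subsection{Approximation of the infinitesimal moments}

Choose $\beta$ and an integer $K$ such that
\begin{equation}\label{beta}
0<2-4\beta\le\frac1{4S+1},\qquad K(1-2\beta)\ge\frac S2,
\end{equation}
and set $\theta=\Delta^\beta$ and $G(y)=\theta\sin(y/\theta)$. Let $d_{i,1},\dots,d_{i,K}$ solve the Vandermonde system
\[
\sum_{k=1}^Kd_{i,k}(t_{i+k}-t_i)^j=\one_{j=1},\qquad1\le j\le K .
\]
By \eqref{step}, $|d_{i,k}|\le C/\Delta$. For $p\in\{2,3,4\}$ and $i\le n-K$, define
\[
Y^{(p)}_i=\sum_{k=1}^Kd_{i,k}\,G(X_{i+k}-X_i)^p .
\]

\begin{lemma}\label{lem:Y}
For a model in $\Sigma(s,r)$, on $\{X_i\in A\}$,
\[
\E_iY^{(p)}_i=\sigma^2(X_i)\one_{p=2}+\Lambda_i\,G(a(X_i))^p+R^{(p)}_i,\qquad|R^{(p)}_i|\le C(1+\Lambda_i)^C\,\theta^{\bar s+p-2}.
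\]
Moreover $|Y^{(p)}_i|\le C\theta^p/\Delta$ and $\E_i[(Y^{(p)}_i)^2]\le C\Delta^{p-2}+C\Lambda_i\theta^{2p}/\Delta$.
\end{lemma}

The proof is in the Appendix. From now on, $\sum_i$ runs over the indices $0\le i\le n-K$ with $X_i\in A$, and $\|g\|_n^2=\frac1n\sum_ig(X_i)^2$.

\subsection{Estimator of the contribution of the jumps}

Put
\[
w_0=f^{-1/3},\qquad u_0=f^{1/3}\,G\circ a,\qquad J_0=u_0^2/w_0=f\,(G\circ a)^2 .
\]
By Lemma \ref{lem:Y}, the regression functions of $Y^{(2)}$, $Y^{(3)}$, $Y^{(4)}$ are close to $\sigma^2+J_0$, $u_0^3$, $u_0^4w_0$. So $J_0$ is the square of the second divided by the third. This quotient is unstable where $a$ is small, and we replace it by a minimization.

For $q\in[1,S]$, let $\mathcal P_q$ be the set of pairs $(u,w)$ of functions on $A$ such that
\begin{itemize}
\item $w$ is $L_1$-Lipschitz and $1/L_1\le w\le L_1$;
\item $uw=G\circ g$ for some $g$ with $\|g\|_{C^q(A)}\le L_1$.
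\end{itemize}
By Lemma \ref{lem:f}, the constant $L_1$ can be fixed so that $(u_0,w_0)\in\mathcal P_q$ whenever $q\le r$. With $L_2=L_1^2+1$, the contrast is
\[
\Gamma_n(u,w)=\frac1n\sum_i\Big[\big(L_2-w(X_i)^2\big)\big(u(X_i)^4-4u(X_i)Y^{(3)}_i\big)-6w(X_i)Y^{(4)}_i\Big].
\]
Let $\mathcal Q_n=\{1+j/\log n:\ j=0,1,\dots\}\cap[1,S]$. We take a measurable minimizer $(\w q,\w u,\w w)$ of
\[
\Gamma_n(u,w)+\kappa_1(\Delta/n)^{\frac{4q}{6q+1}},\qquad q\in\mathcal Q_n,\quad(u,w)\in\mathcal P_q ,
\]
which exists by compactness, and we set $\w J=\w u^2/\w w$. Define
\[
\varepsilon_n=\Big(\frac\Delta n\Big)^{\frac{4r}{6r+1}}+\frac\Delta{\sqrt n}+\Delta^{\beta(\bar s+2)}+n^{-\frac{4S}{4S+1}} .
\]

\begin{proposition}\label{prop:J}
If $\kappa_1$ is a large enough constant, then for every model in $\Sigma(s,r)$,
\[
\E\Big[\|\w J-J_0\|_n^2+\|\w u\w w-G\circ a\|_n^4\Big]\le C\min(\Delta^{4\beta},\varepsilon_n).
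\]
\end{proposition}

\subsection{Adaptive estimator}

Let $\mathcal S_m$ be the space of piecewise polynomials of degree less than $S$ on the $2^m$ dyadic subintervals of $A$. Its dimension is $D_m=S2^m$. Let $\mathcal M_n=\{m\ge0:2^m\le n^{1/5}\}$, and let $(\w m,\w g)$ minimize
\[
\frac1n\sum_i\big(Y^{(2)}_i-\w J(X_i)-g(X_i)\big)^2+\kappa_2\frac{D_m}n,\qquad m\in\mathcal M_n,\quad g\in\mathcal S_m .
\]
The final estimator is $\w\sigma^2=(\w g\vee0)\wedge L^2$. It does not use $s$ or $r$.

\begin{theorem}\label{thm:main}
If $\kappa_1,\kappa_2$ are large enough constants, then for every model in $\Sigma(s,r)$,
\[
\E\Big[\|\w\sigma^2-\sigma^2\|_n^2+\|\w\sigma^2-\sigma^2\|^2\Big]\le C\inf_{m\ge0}\Big\{\inf_{g\in\mathcal S_m}\|g-\sigma^2\|^2+\frac{D_m}n\Big\}+C\min(\Delta^{4\beta},\varepsilon_n).
\]
\end{theorem}

The case $(s,r)=(2,1)$ is to be compared with \eqref{old}. The remainder gains a factor $\Delta$, all dimensions are allowed, and the integrated risk is controlled as well.

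\section{Lower bound and minimax rates}\label{sec:low}

In the lower bounds, the infimum is over all estimators based on $(X_i)_{0\le i\le n}$, and $L$ is supposed larger than a constant which depends only on $S$.

\begin{theorem}\label{thm:lower}
If $\Delta\le n^{-2/(2s+1)}$, then
\[
\inf_T\sup_{\Sigma(s,r)}\E\|T-\sigma^2\|^2\ge c\,\psi_n\big(s,\max(r,s/2)\big).
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $r\ge s/2$ and $\Delta\le n^{-\gamma}$ with $\gamma>1/\bar s$. Choose $\beta$ in \eqref{beta} so close to $1/2$ that $\gamma(\beta(\bar s+2)-1)\ge1/2$. Then
\[
c\,\psi_n(s,r)\le\inf_T\sup_{\Sigma(s,r)}\E\|T-\sigma^2\|^2\le\sup_{\Sigma(s,r)}\E\|\w\sigma^2-\sigma^2\|^2\le C\,\psi_n(s,r).
\]
\end{corollary}

\begin{proof}
The infimum in Theorem \ref{thm:main} is at most $C\inf_m(2^{-2ms}+2^m/n)\le Cn^{-2s/(2s+1)}$. The third term of $\varepsilon_n$ is at most $\Delta/\sqrt n$ by the choice of $\beta$, and the fourth is at most $n^{-2s/(2s+1)}$. Theorem \ref{thm:lower} applies because $\gamma>1/s$.
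\end{proof}

\paragraph{Rates of convergence.}
Let $\Delta=n^{-\gamma}$ with $1/\bar s<\gamma<1$. For $s/2\le r<s$, the regimes are given in Table \ref{tab}, where
\[
\gamma_1=\frac{2rs+s-2r}{2r(2s+1)},\qquad\gamma_2=\frac{2r-1}{4r+2}.
\]
For instance, $s=6$ and $r=4$ give $1/\bar s=1/5$, $\gamma_2=7/18$ and $\gamma_1=23/52$, so all three regimes occur. For $r\ge s$ the middle regime disappears, and the benchmark rate holds exactly when $\gamma\ge(2s-1)/(4s+2)$.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c}
& Unknown jumps (minimax) & $a\equiv0$ known\\\hline
$\gamma\le\gamma_2$ & $\Delta/\sqrt n$ & $n^{-2s/(2s+1)}$\\
$\gamma_2\le\gamma\le\gamma_1$ & $(\Delta/n)^{4r/(6r+1)}$ & $n^{-2s/(2s+1)}$\\
$\gamma_1\le\gamma$ & $n^{-2s/(2s+1)}$ & $n^{-2s/(2s+1)}$
\end{tabular}
\caption{Quadratic risk for $\sigma^2$, when $1/\bar s<\gamma<1$ and $s/2\le r<s$.}\label{tab}
\end{table}

The last column follows from the proof of Theorem \ref{thm:main} with $\w J=0$, since the remainder is then $\theta^{2\bar s}\le1/n$. The two slower regimes are therefore due to the jumps.

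If $1\le r\le s/2$, Theorem \ref{thm:main} with $\beta$ close to $1/2$ gives the benchmark rate for $\gamma>s/(2s+1)$. Theorem \ref{thm:lower} excludes it for $2/(2s+1)\le\gamma<s/(2s+1)$.

\section{Estimation procedure of the jump coefficient}\label{sec:a}

Proposition \ref{prop:J} provides an estimator of $G\circ a$. Since $G$ is periodic, we need a pilot estimator to invert it.

Let $h$ be the power of $2$ in $(n^{-1/4}/2,n^{-1/4}]$. Let $h'$ be the smallest power of $2$ which is at least $\max(h,\log^3n/(n\Delta))$, and let $k_n=\lceil n\Delta h'/\log n\rceil$. For each dyadic cell $I\subset A$ of length $h'$, consider the increments $X_{i+1}-X_i$ with $X_i\in I$ and $i\le n-K$. On $I$, define $\tilde a$ as the sum of the $k_n$-th largest and the $k_n$-th smallest of them, clipped to $[-L,L]$. Set $\tilde a=0$ if there are fewer than $k_n$ of them.

Next, let $G_j(y)=j\theta\sin(y/(j\theta))$ for $j=1,2$. Let $\w G_j$ be the product $\w u\w w$ of Section \ref{sec:vol}, computed with $G_j$ in place of $G$. We define $\w a(x)$ as the smallest minimizer of
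\[
y\mapsto\sum_{j=1}^2|G_j(y)-\w G_j(x)|\qquad\text{on }\{|y-\tilde a(x)|\le\theta/4\}.
\]

\begin{theorem}\label{thm:a}
Let $\kappa_1$ be a large enough constant. The following bounds hold uniformly on $\Sigma(s,r)$.
\begin{enumerate}
\item $\E\|\tilde a-a\|_\infty^2\le C\big(\Delta\log^2n+n^{-1/2}+(n\Delta)^{-2}\log^6n\big)$.
\item If $\Delta\ge n^{-1/2}$, then $\E\|\w a-a\|^2\le C\varepsilon_n^{1/2}$.
\item Under the conditions of Corollary \ref{cor}, if $\Delta\ge n^{-2r/(4r+1)}$, then $\w a$ attains the minimax rate
\[
\inf_T\sup_{\Sigma(s,r)}\E\|T-a\|^2\asymp\Big(\frac\Delta n\Big)^{\frac{2r}{6r+1}}+\Big(\frac{\Delta^2}n\Big)^{\frac14}.
\]
\end{enumerate}
\end{theorem}

\section{Discussion}\label{sec:disc}

We have not determined the minimax rate for $\gamma\le1/\bar s$, nor for $r<s/2$ when $\gamma\le s/(2s+1)$. Theorem \ref{thm:main} still gives an upper bound in these cases. Condition \eqref{step} covers every scheme $\Delta=n^{-\gamma}$ with $0<\gamma<1$, but not the subpolynomial steps or horizons which \cite{ADGL} also allows.

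Our class contains the boundary case $c_{jk}=0$, and the least favourable models have Poisson jumps. The upper bound shows that unknown self-excitation costs nothing more. Whether an excitation bounded away from zero allows faster rates is open.

Finally, $K$ is large and $\Gamma_n$ is not convex. The procedure is designed to identify the rates, and we make no claim about its numerical performance.

\section{Proofs}\label{sec:proofs}

The upper bounds rest on two lemmas, which are proved in the Appendix. The first compares the empirical and integrated norms at the scale $h\asymp n^{-1/4}$ of Section \ref{sec:a}, whatever the horizon. The second is a Bernstein inequality for the noise.

Set $B=(\theta/\sqrt\Delta)^4$. By \eqref{beta}, $1\le B\le\Delta^{-1/(4S+1)}\le n^{1/9}$. On $\{X_i\in A\}$, Lemma \ref{lem:Y} gives
\begin{equation}\label{dec}
Y^{(p)}_i=\big(\sigma^2\one_{p=2}+f\,(G\circ a)^p\big)(X_i)+\xi^{(p)}_i+R^{(p)}_i,
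\end{equation}
where
\[
\xi^{(p)}_i=\big(Y^{(p)}_i-\E_iY^{(p)}_i\big)+\big(\Lambda_i-f(X_i)\big)G(a(X_i))^p .
\]
We put $\nu_p(g)=\frac1n\sum_i\xi^{(p)}_ig(X_i)$.

\begin{lemma}\label{lem:design}
On an extension of the probability space, there is an event $\Omega_n$ with $\P(\Omega_n^c)\le C/n$ on which $\max_{i\le n}\Lambda_i\le4L\log n$ and $ch\le\|\one_I\|_n^2\le Ch$ for every dyadic cell $I\subset A$ of length $h$. On $\Omega_n$, every $g$ which is Lipschitz on each of these cells satisfies
\begin{equation}\label{norms}
\|g\|_n\le C(\|g\|+h\|g'\|),\qquad\|g\|\le C(\|g\|_n+h\|g'\|).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:bern}
Let $g$ be a deterministic bounded function on $A$, and let $\tau\ge\|g\|$ and $x\ge1$. For $p\in\{2,3,4\}$,
\[
\P\Big(\Omega_n,\ \|g\|_n\le\tau,\ |\nu_p(g)|>C\Delta^{\frac p2-1}\big(\tau\sqrt{x/n}+\|g\|_\infty\,x\,n^{-7/8}\big)\Big)\le Ce^{-x}.
\]
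\end{lemma}

We also use the crude bound $|\xi^{(p)}_i|\le Cn$, which holds on $\Omega_n$.

\subsection{Proof of Proposition \ref{prop:J}}

The random variable in the statement is at most $C\theta^4$, because $|G|\le\theta$. It remains to prove the bound $C\varepsilon_n$, and events of probability $O(1/n)$ can be neglected.

\paragraph{The excess contrast.}
To $(u,w)$ we associate $z=(L_2-w^2)u$, and likewise $z_0$ to $(u_0,w_0)$. Let
\[
Q=u^4-4uu_0^3+3u_0^4=(u-u_0)^2\big[(u+u_0)^2+2u_0^2\big]
\]
and
\[
\cE(u,w)=\frac1n\sum_i\big[(L_2-w^2)Q+3u_0^4(w-w_0)^2\big](X_i).
\]
We insert \eqref{dec} in $\Gamma_n$, using $f(G\circ a)^3=u_0^3$ and $f(G\circ a)^4=u_0^4w_0$. Expanding gives
\begin{equation}\label{excess}
\Gamma_n(u,w)-\Gamma_n(u_0,w_0)\ge\cE(u,w)-4\nu_3(z-z_0)-6\nu_4(w-w_0)-\mathcal R,
\end{equation}
where $\mathcal R=\frac Cn\sum_i(\theta|R^{(3)}_i|+|R^{(4)}_i|)$. By Lemma \ref{lem:Y}, $\E\mathcal R\le C\theta^{\bar s+2}$.

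We have $L_2-w^2\ge1$, $Q\ge(u^2-u_0^2)^2$ and $4Q\ge(u-u_0)^4$. Since $w$ and $w_0$ are bounded above and below, these inequalities and the Cauchy--Schwarz inequality yield
\begin{equation}\label{margin}
\|u^2/w-J_0\|_n^2+\|uw-u_0w_0\|_n^4+\|z-z_0\|_n^4\le C\cE(u,w).
\end{equation}

\paragraph{Bound on $\nu_4$.}
For a Lipschitz function $g$, we have $\nu_4(g)=g(0)\nu_4(\one_A)+\int_0^1g'(y)\nu_4(\one_{[y,1]})\,dy$. Integrating the bound of Lemma \ref{lem:bern} with $\tau=1$ gives $\E[|\nu_4(\one_{[y,1]})|\one_{\Omega_n}]\le C\Delta/\sqrt n$. Hence
\begin{equation}\label{nu4}
\E\big[|\nu_4(\w w-w_0)|\one_{\Omega_n}\big]\le C\Delta/\sqrt n .
\end{equation}

\paragraph{Bound on $\nu_3$.}
Define $\delta_q>0$ and $H_q$ by
\[
\delta_q^4=(\Delta/n)^{\frac{4q}{6q+1}}+(\Delta\theta/n)^{\frac47}+\frac1n,\qquad H_q=\frac{n\delta_q^6}\Delta .
\]
We claim that, outside an event of probability $C/n$,
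\begin{equation}\label{nu3}
|\nu_3(z-z_0)|\le C\delta_q^3\big(\|z-z_0\|_n+\delta_q\big)\qquad\text{for all }q\in\mathcal Q_n,\ (u,w)\in\mathcal P_q .
\end{equation}
Fix $q$ and write $\delta,H$ for $\delta_q,H_q$. Since $q\ge1$ and $\Delta\ge1/n$,
\begin{equation}\label{dH}
H\ge\max\big(\delta^{-1/q},\ \theta/\delta,\ n^{1/(6S+1)}\big),\qquad h\le\delta\le Cn^{-1/7},\qquad\delta^3/\sqrt\Delta\le Cn^{-1/4}.
\end{equation}
The functions $z=(L_2/w-w)\,G\circ g$ are $C$-Lipschitz and bounded by $C\theta$, and so is $z_0$. Two such functions satisfy
\[
\|z_1-z_2\|_\infty\le C\big(\|g_1-g_2\|_\infty+\theta\|w_1-w_2\|_\infty\big).
\]
A ball of $C^q(A)$ has $\epsilon$-entropy at most $C\epsilon^{-1/q}$ in the uniform norm \cite[Theorem 2.7.1]{VW}. The proof there, by piecewise Taylor polynomials, gives a constant which is uniform in $q\in[1,S]$. The set of the functions $z$ therefore has entropy at most $C(1+\epsilon^{-1/q}+\theta/\epsilon)$. By \eqref{dH}, it contains $2^{-j}\delta$-nets $\mathcal N_j$, $j\ge0$, with $\log|\mathcal N_j|\le C2^jH$. Let $\Pi_jz$ be a point of $\mathcal N_j$ nearest to $z$.

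We apply Lemma \ref{lem:bern} to each $g=\Pi_0z-z_0$, with $\tau=C(\|g\|+h)$ and $x=CH$. On $\Omega_n$, \eqref{norms} gives $\|g\|_n\le\tau\le C(\|z-z_0\|_n+\delta)$. By a union bound, outside a subset of $\Omega_n$ of probability $Ce^{-H}$, all these functions satisfy
\[
|\nu_3(g)|\le C\delta^3\tau+C\delta^4\,n^{1/8}B^{1/4}\delta^2\le C\delta^3(\|z-z_0\|_n+\delta).
\]
For $g=\Pi_jz-\Pi_{j-1}z$ we take $\tau=3\cdot2^{-j}\delta\ge\|g\|_\infty$ and $x=C2^jH$. Outside a subset of $\Omega_n$ of probability $Ce^{-2^jH}$, all these functions satisfy
\[
|\nu_3(g)|\le C\delta^4\big(2^{-j/2}+n^{1/8}\delta^3/\sqrt\Delta\big)\le C\delta^4(2^{-j/2}+n^{-1/8}).
\]
We sum over $1\le j\le j_n:=\lceil3\log_2n\rceil$. The last piece satisfies $|\nu_3(z-\Pi_{j_n}z)|\le Cn^{-2}\le C\delta^4$. Since $|\mathcal Q_n|\le C\log n$ and $H\ge n^{1/(6S+1)}$, the exceptional events have total probability at most $C/n$. This proves \eqref{nu3}.

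\paragraph{Conclusion.}
Let $q_0$ be the largest element of $\mathcal Q_n$ not exceeding $r$, so that $(u_0,w_0)\in\mathcal P_{q_0}$. The penalty differs from $\kappa_1\delta_q^4$ by a quantity which does not depend on $q$. Write $\w\cE=\cE(\w u,\w w)$. When \eqref{nu3} holds, the definition of the estimator, \eqref{excess} and \eqref{margin} give
\[
\w\cE+\kappa_1\delta_{\w q}^4\le\kappa_1\delta_{q_0}^4+C\delta_{\w q}^3\big(\w\cE^{1/4}+\delta_{\w q}\big)+6|\nu_4(\w w-w_0)|+\mathcal R .
\]
By Young's inequality, the second term on the right is at most $\frac12\w\cE+C'\delta_{\w q}^4$, where $C'$ does not depend on $\kappa_1$. Take $\kappa_1\ge C'$. By \eqref{margin} and \eqref{nu4}, the expectation in the statement is at most
\[
C\big(\delta_{q_0}^4+\Delta/\sqrt n+\theta^{\bar s+2}\big).
\]
Since $r-q_0\le1/\log n$ and $n/\Delta\le n^2$, we have $(\Delta/n)^{4q_0/(6q_0+1)}\le C(\Delta/n)^{4r/(6r+1)}$. Finally,
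\[
(\Delta\theta/n)^{4/7}=(\Delta/\sqrt n)^{6/7}(B/n)^{1/7}\le\Delta/\sqrt n+n^{-4S/(4S+1)} .
\]
Thus $\delta_{q_0}^4\le C\varepsilon_n$, which ends the proof.\qed

\subsection{Proof of Theorem \ref{thm:main}}

For $m\in\mathcal M_n$ and $g\in\mathcal S_m$, we have $\|g\|_\infty\le C\sqrt{D_m}\|g\|$. The piecewise derivative satisfies $h\|g'\|\le Ch2^m\|g\|\le Cn^{-1/20}\|g\|$. So \eqref{norms} gives
\begin{equation}\label{equiv}
c\|g\|\le\|g\|_n\le C\|g\|\qquad\text{on }\Omega_n .
\end{equation}
Let $Z_m$ be the supremum of $|\nu_2|$ on the unit ball of $(\mathcal S_m,\|\cdot\|)$. It is at most twice the maximum over a $\frac12$-net, which can be chosen with at most $5^{D_m}$ points. We apply Lemma \ref{lem:bern} on this net, with $\tau=C$ and $x=3D_m+y$, where $0\le y\le n^{1/5}$. As $\sqrt{D_mx}\le Cn^{3/8}$, the first term of the bound dominates. Summing over $m$, we find that for a large constant $C_1$ the variable
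\[
\Xi=\max_{m\in\mathcal M_n}(nZ_m^2-C_1D_m)_+
\]
satisfies $\P(\Omega_n,\Xi>Cy)\le Ce^{-y}$ for these $y$. Also $\Xi\le Cn^4$ on $\Omega_n$. Hence $\E[\Xi\one_{\Omega_n}]\le C$.

By \eqref{dec}, $Y^{(2)}_i-\w J(X_i)=\sigma^2(X_i)+\xi^{(2)}_i+e_i$, with $e_i=R^{(2)}_i+(J_0-\w J)(X_i)$. Let $\mathsf e^2=\frac1n\sum_ie_i^2$. Since $2\bar s\ge\bar s+2\ge4$, Lemma \ref{lem:Y} and Proposition \ref{prop:J} give $\E\mathsf e^2\le C\min(\Delta^{4\beta},\varepsilon_n)$.

Fix $m\in\mathcal M_n$ and $g\in\mathcal S_m$. By definition of $\w g$,
\[
\|\w g-\sigma^2\|_n^2+\kappa_2\frac{D_{\w m}}n\le\|g-\sigma^2\|_n^2+\kappa_2\frac{D_m}n+2\nu_2(\w g-g)+2\mathsf e\,\|\w g-g\|_n .
\]
The spaces are nested, so on $\Omega_n$ we have $|\nu_2(\w g-g)|\le C\|\w g-g\|_n\sqrt{(D_m+D_{\w m}+\Xi)/n}$. Young's inequality then shows that, for $\kappa_2$ large enough, on $\Omega_n$,
\[
\|\w g-\sigma^2\|_n^2\le C\Big(\|g-\sigma^2\|_n^2+\frac{D_m+\Xi}n+\mathsf e^2\Big).
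\]
By \eqref{equiv} applied to $\w g-g$, the same bound holds for $\|\w g-\sigma^2\|^2$ after adding $C\|g-\sigma^2\|^2$. Clipping does not increase the errors, and it bounds the contribution of $\Omega_n^c$ by $C/n$. Lemma \ref{lem:f} gives $\E\|g-\sigma^2\|_n^2\le C\|g-\sigma^2\|^2$. Taking expectations proves the result with an infimum over $\mathcal M_n$.

If $m\notin\mathcal M_n$, then $D_m/n\ge n^{-4/5}$. The largest element of $\mathcal M_n$ already achieves $Cn^{-4/5}$, because $s\ge2$. The infimum can thus be extended to all $m\ge0$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:prooflow}

A triple $(\sigma,a,\zeta)$ denotes the model with $\alpha=1$, $c_{jk}=0$, $\lambda^{(j)}\equiv\zeta_j=\zeta/M$ and $b(x)=-x-\zeta a(x)$. Then $X$ is Markov, and its jumps are driven by a Poisson process of rate $\zeta$. We call the triple \emph{regular} if $1\le\zeta\le8$ and, on $\R$,
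\[
|\sigma-1|\le\tfrac1{20},\qquad|\sigma'|\le1,\qquad|a|\le\tfrac12\sqrt{\Delta/L},\qquad|a'|\le\tfrac12,
\]
and $|\sigma^{(k)}|+\Delta^{-1/2}|a^{(k)}|\le C_k\Delta^{-k/2}$ for all $k\ge1$.

\paragraph{Regular triples satisfy Assumption \ref{A:mix}.}
For $V(x)=1+x^2$ we have $\cA V=-2x^2+\sigma^2+\zeta a^2\le-2V+6$. With probability at least $e^{-8}$ there is no jump on $[0,1]$. On this event $X$ is a diffusion with uniformly elliptic Lipschitz coefficient and locally uniformly bounded drift. Aronson's lower bound for this diffusion, killed outside a large interval \cite{Aronson}, gives $P_1(x,dy)\ge c_R\one_A(y)\,dy$ for $|x|\le R$, where $c_R$ depends only on $R$.

By Harris' theorem \cite{HM}, this drift condition and this minorization imply $\|P_t(x,\cdot)-\pi\|_{TV}\le CV(x)e^{-ct}$ and $\pi(V)\le3$, with absolute constants. The law $\pi=\pi P_1$ has a density, since $X$ is an elliptic diffusion after its last jump in $[0,1]$. By the minorization, this density is bounded below on $A$ by an absolute constant. So Assumption \ref{A:mix} holds for $L$ large enough.

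It also follows that the stationary risk is at least a constant times the risk when $X_0$ is uniform on $A$. We use this initial law for all the triples below.

\paragraph{Comparison of two triples.}
Consider one step, of length $\tau\in[\Delta/L,\Delta]$, started at $x$. The process $Z_t=\tau^{-1/2}(e^{\tau t}X_{\tau t}-x)$, $0\le t\le1$, has generator
\[
\cL_t\phi(z)=\tfrac12\bar\sigma_t(z)^2\phi''(z)+\zeta\tau\big[\phi(z+\bar a_t(z))-\phi(z)-\bar a_t(z)\phi'(z)\big],
\]
where
\[
\bar\sigma_t(z)=e^{\tau t}\sigma\big(e^{-\tau t}(x+\sqrt\tau z)\big),\qquad\bar a_t(z)=\tau^{-1/2}e^{\tau t}a\big(e^{-\tau t}(x+\sqrt\tau z)\big).
\]
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:KL}
Consider two regular triples. Suppose that the second, marked by the superscript $0$, has constant $\sigma^0$ and $a^0$. Suppose that, for all $x$ and $\tau$, $(\cL_t-\cL^0_t)\phi(z)$ is a sum of at most two terms
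\begin{equation}\label{form}
\epsilon\int_0^1F_{t,y}(z)\,\phi^{(j)}\big(z+y\,e_t(z)\big)\,dy,
\end{equation}
with $j\le4$, $e_t\in\{0,\bar a_t,\bar a^0_t\}$ and $|F_{t,y}^{(k)}|\le C_k$ for all $k\ge0$. Let $P$ and $P^0$ be the laws of the sample, with a common initial law. Then there is a probability $\tilde P$ such that
\[
\|P-\tilde P\|_{TV}\le Cn^{-2},\qquad\mathrm{KL}(\tilde P,P^0)\le C(n\epsilon^2+n^{-2}).
\]
\end{lemma}

\paragraph{The three families.}
If $r<s/2$, we replace $r$ by $s/2$; the models below then still belong to the original class. So let $r\ge s/2$. Fix a nonzero $\chi\in C_c^\infty(0,1)$, and set $\chi_\omega(x)=\sum_{k=1}^m\omega_k\chi(mx-k+1)$ for $\omega\in\{0,1\}^m$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, we can restrict $\omega$ to a set which contains $0$ and at least $2^{m/8}$ other points, with mutual Hamming distances at least $m/8$. Let $\kappa>0$ be a small constant. The constants in Lemma \ref{lem:KL} will not depend on it.

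\smallskip
\emph{Family 1.} Let $m=\lfloor n^{1/(2s+1)}\rfloor$, so that $m\sqrt\Delta\le1$. Take
\[
\zeta=1,\qquad a=0,\qquad\sigma^2=1+\kappa m^{-s}\chi_\omega .
\]
The reference triple is $\omega=0$. Then \eqref{form} holds with $j=2$ and $\epsilon=\kappa m^{-s}$, and $n\epsilon^2\le C\kappa^2m$. The mutual squared distances of the functions $\sigma^2$ are at least $c\kappa^2m^{-2s}$.

\smallskip
\emph{Family 2.} If $\Delta<n^{-2r/(4r+1)}$, the second term of \eqref{rate} is at most $n^{-4r/(4r+1)}\le n^{-2s/(2s+1)}$, and Family 1 suffices. Otherwise, let $m=\lfloor(n/\Delta)^{1/(6r+1)}\rfloor$. Then $m^{-r}\le C\sqrt\Delta$. Also $m\sqrt\Delta\le1$, because $\Delta^{6r-1}\le\Delta^{2s+1}\le n^{-2}$. Take
\[
\zeta=1,\qquad a=\kappa m^{-r}\chi_\omega,\qquad\sigma^2=1-a^2 .
\]
We have $\sigma^2\in\mathcal H^s$ since $2r\ge s$. The reference triple is $\omega=0$. As $\bar\sigma_t^2+\tau\bar a_t^2=e^{2\tau t}$, Taylor's formula gives
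\[
(\cL_t-\cL_t^0)\phi(z)=\frac{\tau\,\bar a_t(z)^3}2\int_0^1(1-y)^2\phi'''(z+y\bar a_t(z))\,dy .
\]
This is \eqref{form} with $\epsilon=\kappa^3m^{-3r}/\sqrt\Delta$, and $n\epsilon^2\le C\kappa^6m$. The mutual squared distances are at least $c\kappa^4m^{-4r}$ for $\sigma^2$ and $c\kappa^2m^{-2r}$ for $a$.

\smallskip
\emph{Family 3.} If $n\Delta^2<1$, then $\Delta/\sqrt n<1/n$, and Family 1 suffices. Otherwise, let $\rho=\kappa(\Delta^2/n)^{1/8}\le\kappa\sqrt\Delta$. Take the two constant triples given by
\[
(\sigma^2,a,\zeta)=(1-\rho^2,\ \rho,\ 1)\qquad\text{and}\qquad(\sigma^2,a,\zeta)=(1-2\rho^2,\ \rho/2,\ 8).
\]
They share the values of $\sigma^2+\zeta a^2$ and $\zeta a^3$. Only the two Taylor remainders of order four are left in $\cL_t-\cL^0_t$. So \eqref{form} holds with $j=4$ and $\epsilon=\rho^4/\Delta$, and $n\epsilon^2=\kappa^8$. The squared distance is $\rho^4=\kappa^4\Delta/\sqrt n$ for $\sigma^2$ and $\rho^2/4$ for $a$.

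\paragraph{Conclusion.}
For $\kappa$ small, all these triples are regular and belong to $\Sigma(s,r)$. In Families 1 and 2, Lemma \ref{lem:KL} bounds the divergences $\mathrm{KL}(\tilde P,P^0)$ by $\frac1{16}\log2^{m/8}$ when $\kappa$ is small. In Family 3 the divergence is bounded by a constant. By Fano's and Le Cam's inequalities \cite[Theorems 2.5 and 2.2]{Tsy}, every estimator then errs by at least half the minimal distance, with probability at least $c$, under $P^0$ or one of the laws $\tilde P$. Replacing $\tilde P$ by $P$ changes this probability by $O(n^{-2})$. The three families give the three terms of $\psi_n(s,r)$.\qed

\subsection{Proof of Theorem \ref{thm:a}}

\emph{Point 1.} Given $\mathcal F_{t_i}$, the probability that $N$ jumps in $(t_i,t_{i+1}]$ lies between $c\Delta$ and $\Delta\Lambda_i$. The probability that it jumps at least twice is at most $\Delta^2\Lambda_i(\Lambda_i+C)$. Fix a cell $I$ of length $h'$, and let $\mu=n\Delta h'\ge\log^3n$. On $\Omega_n$, the number of steps which start in $I$ is of order $nh'$. Among them, the number of steps with a jump has a compensator in $[c\mu,C\mu\log n]$. The number of steps with several jumps has a compensator at most $C\mu\Delta\log^2n=o(k_n)$.

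We apply Freedman's inequality \eqref{freed} with $x=3\log n$. The deviations of these two counts are $o(\mu)$ and $o(k_n)$ respectively. Hence, with probability at least $1-C/n$, every cell has at least $k_n$ steps with no jump, at least $k_n$ steps with exactly one jump, and fewer than $k_n$ other steps.

With probability at least $1-C/n$, the oscillation of $\int\sigma(X)\,dW$ is at most $\sqrt\Delta\log n$ on every step. Let $\epsilon=\sqrt\Delta\log n+h'$ and $x\in I$. By Gronwall's lemma and the Lipschitz property of $a$, an increment which starts in $I$ is $O(\epsilon)$ if there is no jump, and $a(x)+O(\epsilon)$ if there is one jump. The $k_n$-th largest increment is therefore $\max(a(x),0)+O(\epsilon)$, and the $k_n$-th smallest is $\min(a(x),0)+O(\epsilon)$. So $\|\tilde a-a\|_\infty\le C\epsilon$ with probability at least $1-C/n$. Point 1 follows, since $\tilde a$ is bounded.

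\smallskip
\emph{Point 2.} If $\Delta\ge n^{-1/2}$, then $h'=h\le\sqrt\Delta$, and $C\epsilon\le\theta/4$ for large $n$. At every point, one of $|G_1'|$, $|G_2'|$ is at least $\frac12$, because $G_1'=2(G_2')^2-1$. Since $|G_j''|\le1/\theta$, one of them is at least $\frac14$ on the whole interval $\{|y-\tilde a(x)|\le\theta/4\}$. On the event of Point 1, this interval contains $a(x)$, and so
\[
|\w a-a|\le4\sum_j|G_j\circ\w a-G_j\circ a|\le8\sum_j|\w G_j-G_j\circ a| .
\]
The functions $\w G_j-G_j\circ a$ are $C$-Lipschitz. Replacing $\theta$ by $2\theta$ only changes the constants in Proposition \ref{prop:J}. Together with \eqref{norms}, this gives
\[
\E\|\w a-a\|^2\le C(\varepsilon_n^{1/2}+h^2+1/n)\le C\varepsilon_n^{1/2}.
\]

\emph{Point 3.} In this range, $n^{-4S/(4S+1)}\le n^{-4r/(4r+1)}\le(\Delta/n)^{4r/(6r+1)}$ and $\Delta^{\beta(\bar s+2)}\le\Delta/\sqrt n$. Also $n\Delta^2\ge1$, so Point 2 gives the upper bound. Families 2 and 3 of Section \ref{sec:prooflow} are both available, and their distances for $a$ give the lower bound.\qed

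\appendix
\section{Appendix}

We recall Freedman's inequality \cite{Freedman}. If a martingale $\mathsf M$ starts at $0$ and has increments bounded by $R$, then
\begin{equation}\label{freed}
\P\big(|\mathsf M_k|>\sqrt{2vx}+Rx,\ \langle\mathsf M\rangle_k\le v\big)\le2e^{-x}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:f}}

For $k=0,1$, let $\mu_k(dx)=\E[\Lambda_0^k;X_0\in dx]$. These measures have mass at most $C$. Let $\phi\in C_c^\infty(0,1)$. By stationarity, $\cA$ applied to $\phi(x)(\sum_jl_j)^k$ has zero mean under $\pi$. The terms without derivatives in $x$ are bounded by $C\|\phi\|_\infty(1+|l|)^2$. Hence
\[
\Big|\int\big(\tfrac12\sigma^2\phi''+b\phi'\big)\,d\mu_k\Big|\le C\|\phi\|_\infty\le C\|\phi'\|_{L^1}.
\]
Fix $g_0\in C_c^\infty(0,1)$ with integral one. Every $g\in C_c^\infty(0,1)$ can be written $\phi'+(\int g)g_0$ with $\phi\in C_c^\infty(0,1)$. Therefore
\begin{equation}\label{weak}
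\Big|\int\sigma^2g'\,d\mu_k\Big|\le C\|g\|_{L^1}+C\int|g|\,d\mu_k .
\end{equation}
The right-hand side is at most $C\|g'\|_{L^1}$. The same decomposition then gives $|\int\sigma^2g\,d\mu_k|\le C\|g\|_{L^1}$ for all $g$. So $\mu_k$ has a density on $(0,1)$ which is bounded by $C$.

The right-hand side of \eqref{weak} is now at most $C\|g\|_{L^1}$. This means that the product of $\sigma^2$ and this density is $C$-Lipschitz. As $\sigma$ is Lipschitz and bounded below on $A$, the density itself is $C$-Lipschitz. We conclude with $f=d\mu_1/d\mu_0$, $\pi^X\ge1/L$ and $\Lambda_0\ge1/L$.\qed

\subsection{Proof of Lemma \ref{lem:Y}}

Take a kernel in $C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,S$. Let $\tilde g$ be the convolution of $g$ with this kernel at bandwidth $\theta$. If $g\in\mathcal H^q$ with $q\le S$, then $|\tilde g-g|\le C\theta^q(1+|x|)^L$. If $g$ is $C$-Lipschitz, then $|\tilde g^{(j)}|\le C_j\theta^{1-j}$ for $j\ge1$. Let $\tilde\cA$ be the operator $\cA$ with $b,\sigma^2,a$ replaced by their convolutions.

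Say that a smooth function $\phi(x,l)$ has \emph{order} $d$ if, for all $j\ge0$ and all multi-indices $\mathbf k$,
\[
|\partial_x^j\partial_l^{\mathbf k}\phi|\le C_{j,\mathbf k}\,\theta^{d-j}(1+|x|+|l|)^{C_{j,\mathbf k}} .
\]
In that case $\tilde\cA\phi$ has order $d-2$. For the differential terms this follows from Leibniz's rule. For the jump term, the $j$-th derivative of $\phi(x+\tilde a(x),\cdot)$ is a sum of terms $\partial_x^k\phi\cdot\prod_{i=1}^k(\mathrm{id}+\tilde a)^{(j_i)}$ with $j_i\ge1$ and $\sum j_i=j$. Each has size $\theta^{d-k}\theta^{k-j}$, and $\tilde a$ is bounded. Moreover, by the mean value theorem,
\begin{equation}\label{AA}
|(\cA-\tilde\cA)\phi|\le C(\theta^{s+d-2}+\theta^{r+d-1})(1+|x|+|l|)^C\le C\theta^{\bar s+d-2}(1+|x|+|l|)^C .
\end{equation}

Fix $x_0\in A$. The function $\phi_0(x,l)=G(x-x_0)^p$ has order $p$, so $\phi_k=\tilde\cA^k\phi_0$ has order $p-2k$. Dynkin's formula, which is justified by \eqref{mom}, reads
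\[
P_t\phi_k=\phi_k+\int_0^tP_{t'}\phi_{k+1}\,dt'+\int_0^tP_{t'}(\cA-\tilde\cA)\phi_k\,dt' .
\]
We iterate it for $k=0,\dots,K$ and use \eqref{mom} and \eqref{AA}. For $t\le K\Delta$, at the point $(x_0,l)$,
\[
\Big|P_t\phi_0-\sum_{k=0}^K\frac{t^k}{k!}\phi_k\Big|\le C(1+|l|)^C\Delta\,\theta^{p-2}\Big(\theta^{\bar s}\sum_{k=0}^K(\Delta/\theta^2)^k+(\Delta/\theta^2)^K\Big).
\]
By \eqref{beta}, $(\Delta/\theta^2)^K\le\theta^S\le\theta^{\bar s}$. We take $t=t_{i+k}-t_i$, multiply by $d_{i,k}$ and sum. Since $\phi_0(x_0,l)=0$, the polynomial part reduces to $\phi_1(x_0,l)$. By \eqref{AA}, this can be replaced, with an error of the required size, by
\[
\cA\phi_0(x_0,l)=\sigma^2(x_0)\one_{p=2}+\Big(\sum_jl_j\Big)G(a(x_0))^p .
\]
The first assertion follows from the Markov property.

The bound on $|Y_i^{(p)}|$ follows from $|G|\le\theta$. Given $\mathcal F_{t_i}$, a jump occurs in $(t_i,t_{i+K}]$ with probability at most $K\Delta\Lambda_i$. Otherwise, $X$ coincides on this interval with the diffusion without jumps started at $X_i\in A$. The increments of this diffusion have moments of order $2p$ at most $C\Delta^p$. Since $|G(y)|\le|y|$, the last assertion follows.\qed

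\subsection{Proof of Lemma \ref{lem:design}}

Cut the sequence $\mathsf Z_i=(X_i,\Lambda_i)$, $0\le i\le n-K$, into consecutive blocks of $\ell=\lceil4L^2\log n/\Delta\rceil$ terms, the last one possibly shorter. Two blocks of the same parity are separated by a time at least $4L\log n$. The corresponding $\beta$-mixing coefficient is at most $Ln^{-4}$.

Berbee's coupling \cite[Proposition 5.1]{Viennet} gives variables $\mathsf Z^*_i$ with the following properties. Each block keeps its law, the even blocks are independent, the odd blocks are independent, and $\mathsf Z_i^*=\mathsf Z_i$ for all $i$ with probability at least $1-Cn^{-3}$. For a bounded function $\phi$, the sum of $\phi(\mathsf Z_i^*)$ over a block has variance at most $\ell^2\E\phi(\mathsf Z_0)^2$. By \eqref{freed}, with probability at least $1-4e^{-x}$,
\begin{equation}\label{block}
\Big|\frac1n\sum_{i=0}^{n-K}\big(\phi(\mathsf Z_i^*)-\E\phi(\mathsf Z_0)\big)\Big|\le C\sqrt{\frac{\ell x\,\E\phi(\mathsf Z_0)^2}n}+C\frac{\ell x\sup|\phi|}n .
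\end{equation}
Let $\Omega_n$ be the event on which $\mathsf Z^*_i=\mathsf Z_i$ for all $i$, $\max_{i\le n}\Lambda_i\le4L\log n$, and the number of observations in each cell $I$ of length $h$ is between half and twice its mean. This mean is of order $nh$ by Lemma \ref{lem:f}. The second requirement fails with probability at most $Cn^{-3}$, by Assumption \ref{A:mix}. For the third we distinguish two cases.

If $\Delta\ge n^{-2/3}$, we apply \eqref{block} to $\one_I$ with $x=3\log n$. This suffices, because $\ell x/n\le Cn^{-1/3}\log^2n=o(h)$.

Suppose now that $\Delta<n^{-2/3}$. Let $I'$ be the $h$-neighbourhood of $I$, on which $\sigma\ge c$. Take a continuous function above $\one_{I'}$ with integral at most $4h$, integrate it twice, and multiply by a fixed cutoff equal to one on $[-1,2]$. We obtain $F\in C^2_c(-2,3)$ with $|F|+|F'|\le Ch$ and $F''\ge\one_{I'}-Ch$.

Let $U$ be a time interval of length $\ell\Delta\ge1$ which covers the steps of one block, and let $N(U)$ be the number of jumps in $U$. It\^o's formula for $F(X)$ gives
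\[
\int_U\one_{I'}(X_t)\,dt\le Ch\big(\ell\Delta+N(U)\big)+C\Big|\int_U(\sigma F')(X_t)\,dW_t\Big| .
\]
The intensity has moments of all orders, so $\|N(U)\|_{L^k}\le C_k\ell\Delta$. By the Burkholder--Davis--Gundy inequality, the left-hand side has $L^k$ norm at most $C_kh\ell\Delta$.

Let $E_i$ be the event that $X_i\in A$ and that $X$ moves by more than $h$ during $[t_i,t_{i+1}]$ with no jump of $N$. For every $j$, $\P(E_i)\le C_j(\sqrt\Delta/h)^j\le C_jn^{-j/12}$. Moreover,
\[
\one_I(X_i)\le\frac L\Delta\int_{t_i}^{t_{i+1}}\one_{I'}(X_t)\,dt+N((t_i,t_{i+1}])+\one_{E_i}.
\]
Since $\Delta\le h$, the sum of $\one_I(X_i)$ over a block has $L^k$ norm at most $C_k\ell h$. We apply the Marcinkiewicz--Zygmund inequality to the independent even blocks, and then to the odd ones. For $\phi=\one_I$, the left-hand side of \eqref{block} has $L^k$ norm at most $C_kh\sqrt{\ell/n}$. As $\ell/n\le Cn^{-\eta}\log n$, Markov's inequality with $k$ large and a union bound over the cells give $\P(\Omega_n^c)\le C/n$.

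Finally, for $x,y$ in the same cell $I$, we have $g(x)^2\le2g(y)^2+2h\int_I(g')^2$. We average one variable over the observations in $I$ and the other with respect to Lebesgue measure on $I$. Summing over the cells gives \eqref{norms}.\qed

\subsection{Proof of Lemma \ref{lem:bern}}

We use $\theta^p\le B\Delta^{p/2}$, and also $B^2\Delta\log^3n\le\Delta^{7/9}\log^3n\le C$.

The variables $(Y^{(p)}_i-\E_iY^{(p)}_i)\,g(X_i)\one_A(X_i)$ are martingale differences along each residue class of $i$ modulo $K$. By Lemma \ref{lem:Y}, they are bounded by $CB\Delta^{p/2-1}\|g\|_\infty$. On $\Omega_n\cap\{\|g\|_n\le\tau\}$, their predictable variation is at most
\[
C\Delta^{p-2}(1+B^2\Delta\log n)\,n\tau^2\le C\Delta^{p-2}n\tau^2 .
\]
Inequality \eqref{freed} gives the required bound for this part of $\nu_p(g)$.

On $\Omega_n$, the other part equals $\frac1n\sum_{i=0}^{n-K}\phi(\mathsf Z^*_i)$, where
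\[
\phi(y,l)=\big(l\wedge4L\log n-f(y)\big)\,G(a(y))^p\,g(y)\one_A(y).
\]
By the definition of $f$, $|\E\phi(\mathsf Z_0)|\le\theta^p\|g\|_\infty\E(\Lambda_0-4L\log n)_+\le C\theta^p\|g\|_\infty n^{-4}$. Also $|\phi|\le CB\Delta^{p/2}(\log n)|g|$. By \eqref{block} and Lemma \ref{lem:f}, with probability at least $1-4e^{-x}$ this part is at most
\[
C\Delta^{p/2-1}\Big(B\sqrt\Delta\,(\log n)^{3/2}\,\|g\|\sqrt{x/n}+B(\log n)^2\,\|g\|_\infty\,x/n\Big).
\]
We conclude with $B\log^2n\le Cn^{1/8}$.\qed

\subsection{Proof of Lemma \ref{lem:KL}}

For a regular triple and $n$ large, we have $0.9\le\bar\sigma_t^2\le1.15$, $|\bar a_t|\le1$ and $|\bar a_t'|\le\frac12$. All the derivatives of $\bar\sigma_t$ and $\bar a_t$ are bounded, uniformly in $n,x,\tau,t$. We realize $Z$ and $Z^0$ with the same Brownian motion and with independent Poisson processes. Let $\mathsf p$ and $\mathsf p^0$ be the densities of $Z_1$ and $Z^0_1$, and let $R=3\sqrt{\log n}$.

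The coefficients of $Z^0$ are deterministic, so $U_t=Z^0_1-Z^0_t$ is independent of $Z_t$. For $\phi\in C_c^\infty(\R)$, the function $\Psi(t,z)=\E\phi(z+U_t)$ solves $\partial_t\Psi+\cL^0_t\Psi=0$. By It\^o's formula for $\Psi(t,Z_t)$, the integral $\int\phi\,(\mathsf p-\mathsf p^0)$ is a sum of at most two terms
\begin{equation}\label{duhamel}
\epsilon\int_0^1\!\!\int_0^1\E\big[F_{t,y}(Z_t)\,\phi^{(j)}(V)\big]\,dy\,dt,\qquad V=Z_t+y\,e_t(Z_t)+U_t .
\end{equation}

\paragraph{Tails.}
The variable $Z_t+U_t$ is the final value of a martingale. Its squared diffusion coefficient is at most $1.15$, and its jumps have size at most $1$ and rate at most $8\Delta$. Hence
\[
\E e^{vV}\le\exp\big(|v|+0.575\,v^2+C\Delta v^2e^{|v|}\big).
\]
By \eqref{step}, $\Delta R^2e^R\to0$. Taking $v=\pm z/1.15$, we get
\begin{equation}\label{tail}
\P(|V|\ge z)\le Ce^{-0.4z^2},\qquad0\le z\le R .
\end{equation}
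The same bound holds for $Z_1$ and $Z_1^0$.

\paragraph{Integration by parts.}
We condition on the two Poisson processes, and let $\mathsf n$ be their total number of jumps. Then $Z_t$ is obtained by composing diffusion flows with at most $\mathsf n$ maps $\mathrm{id}+\bar a$. The derivatives of these maps and of the diffusion coefficients are uniformly bounded. By the chain rule and the usual moment bounds for Malliavin derivatives of diffusions \cite[Section 2.2]{Nualart}, each Malliavin--Sobolev norm of $V$ and of $F_{t,y}(Z_t)$ is at most $C^{\mathsf n+1}$, where $C$ depends on the norm.

The Malliavin derivative of $V$ is $D_{t'}V=\bar\sigma^0_{t'}$ for $t'>t$. For $t'<t$ it is
\[
D_{t'}V=\big(1+y\,e_t'(Z_t)\big)\,\bar\sigma_{t'}(Z_{t'})\,\mathcal J_{t',t}.
\]
Here $\mathcal J_{t',t}$ is the product of a stochastic exponential with bounded coefficients and of at most $\mathsf n$ factors $1+\bar a'\in[\frac12,\frac32]$. By Jensen's inequality, $(\int_0^1|D_{t'}V|^2dt')^{-k}\le\int_0^1|D_{t'}V|^{-2k}dt'$. The conditional expectation of the right-hand side is at most $C_k^{\mathsf n+1}$.

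The integration by parts formula \cite[Proposition 2.1.4]{Nualart} now gives a variable $H$ such that
\[
\E\big[F_{t,y}(Z_t)\,\Phi^{(j+1)}(V)\big]=\E[\Phi(V)H]
\]
for every smooth $\Phi$ which is bounded together with its derivatives. The conditional $L^6$ norm of $H$ is bounded by a polynomial in finitely many of the norms and negative moments above. Since $\mathsf n$ is Poisson with mean at most $16\Delta$, we have $\|H\|_{L^6}\le C$.

The choice $\Phi=1$ shows that $\E H=0$. The choice $\Phi=\int_{-\infty}^{\cdot}\phi$ turns the expectation in \eqref{duhamel} into $\int\phi(z)\E[H\one_{V>z}]\,dz$. For $z<0$ we use $\E[H\one_{V>z}]=-\E[H\one_{V\le z}]$. H\"older's inequality and \eqref{tail} then give
\begin{equation}\label{dens}
|\mathsf p(z)-\mathsf p^0(z)|\le C\epsilon\,e^{-z^2/3}\qquad\text{for almost every }|z|\le R .
\end{equation}

\paragraph{The modified chain.}
On the event that $Z^0$ does not jump, $Z_1^0$ is Gaussian, with mean $O(\Delta)$ and variance in $[0.9,1.15]$. So $\mathsf p^0(z)\ge ce^{-0.6z^2}$. By \eqref{tail}, both $\varpi:=\P(|Z_1|>R)$ and $\P(|Z^0_1|>R)$ are at most $Cn^{-3}$. The density $\tilde{\mathsf p}=\mathsf p\one_{[-R,R]}+\varpi\,\mathsf p^0$ is within $Cn^{-3}$ of $\mathsf p$ in total variation. By \eqref{dens},
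\[
\mathrm{KL}(\tilde{\mathsf p},\mathsf p^0)\le\int\frac{(\tilde{\mathsf p}-\mathsf p^0)^2}{\mathsf p^0}\le C\epsilon^2\int e^{-(2/3-0.6)z^2}\,dz+Cn^{-3}\le C(\epsilon^2+n^{-3}).
\]
These bounds are uniform in $x$ and $\tau$. The next observation is the same affine function of $Z_1$ under both triples. Let $\tilde P$ be the law of the Markov chain with the given initial law and with the transitions defined by $\tilde{\mathsf p}$. Summing the two bounds over the $n$ steps proves the lemma.\qed

\end{document}
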